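# Self-Adaptation and Global Convergence: The Exact Threshold for $(1+\lambda)$ Strategies on Morse Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An elitist evolution strategy with a $1/5$-success rule may miss the global optimum because unsuccessful mutations shrink its step size. Lognormal self-adaptation has no such mechanism. Both rules are treated here within one family of $(1+\lambda)$ strategies with a single step size and spherically symmetric mutations of Gaussian or power-law type. A necessary and sufficient condition is proven for almost sure convergence to the global optimum of all coercive Morse functions on $\mathbb R^n$. For the lognormal rule with learning rate $\tau>0$ and mutations of tail index $\alpha$, it reads $n(n+\alpha)\tau^2\le1$. Gaussian mutations never meet it, whereas Cauchy mutations meet it exactly for $\tau\le1/\sqrt{n(n+1)}$. If the condition is violated, then for every initial distribution there is a continuous function on which the probability of global convergence is zero.

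## 1 Introduction

Evolution strategies (ES) have two classical ways of controlling their step size. Rechenberg's (1973) $1/5$-success rule enlarges it when improvements are frequent and reduces it when they are rare. Under Schwefel's (1977) rule, each offspring multiplies the step size by a lognormal factor, and the new value survives only if the offspring does.

Rudolph (1999; 2001) proved that a $(1+\lambda)$ strategy with a rule of the first kind need not converge to the global optimum. On a particular continuous function of one variable it is trapped with positive probability, for Gaussian mutations and also for the Cauchy mutations proposed by Kappler (1996) and Yao and Liu (1996). The proof rests on the geometric decay of the step size during a run of failures. It does not apply to Schwefel's rule, under which a parent keeps its step size until it is replaced.

Later work has clarified the behavior of success-based rules. Glasmachers (2020) gave general conditions for the $(1+1)$-ES to have a critical limit point, as well as a criterion for premature convergence with positive probability. Glasmachers (2021) treated quadratic saddle points, and He (2026) proved first-order guarantees on smooth nonconvex functions. Huang and Zhang (2026) showed that probabilistic direct search can fail on convex functions if it polls too few directions. For a non-elitist ES with suitable parameters, Gissler (2026) proved that a nondegenerate local minimum captures, with high probability, runs started nearby with a small step size.

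For mutative self-adaptation, convergence has been studied on unimodal models (Semenov and Terkel 2003; Auger 2005). Stagnation due to vanishing step sizes was examined by Liang et al. (2001). The author knows of no earlier result that decides when an elitist strategy with the lognormal rule is certain to find the global optimum.

This question is answered here for coercive Morse functions, that is, $C^2$ functions that tend to infinity and have only nondegenerate critical points. Section 2 describes a family of $(1+\lambda)$ strategies with spherically symmetric mutations that contains both rules, and states an explicit condition (G) on its parameters. The results are as follows.

* If (G) holds, the strategy converges almost surely to the global optimum of every coercive Morse function. If (G) is violated, every nondegenerate local minimum below the starting value traps it with positive probability (Theorem 1, Section 3). This holds in every dimension and for every $\lambda$, and the borderline case is included.
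* If (G) is violated, then for every initial distribution some continuous function makes the probability of global convergence zero (Theorem 2, Section 4).
* The smoothness assumption cannot simply be dropped from the positive result. For $n\ge2$ and every positive learning rate, Schwefel's rule fails with positive probability on some nonsmooth convex function (Theorem 3, Section 4).

Several devices are borrowed. Progress is measured by the volume of sublevel sets, as in Zabinsky and Smith (1992) and Glasmachers (2020). The division into small, moderate and large step sizes follows Akimoto et al. (2018), and Gissler (2026) also couples an ES with a limiting chain. Hiding a deeper well in an unexplored ball is a standard idea (Stephens and Baritompa 1998).

## 2 Description of the Scenario

### 2.1 Algorithm

Let $g:\mathbb R^n\to\mathbb R$ be the function to be minimized. Fix an integer $\lambda\ge1$ and numbers $\tau\ge0$, $\gamma_1\ge1$, $\gamma_2\in(0,1]$. In state $(x,\sigma)$, a generation produces the offspring
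$$Y_i=x+\sigma e^{\tau N_i}Z_i,\qquad i=1,\dots,\lambda .$$
The $N_i$ are standard normal, the $Z_i$ have density $f$, and all are drawn independently. If $Y_i$ is the best offspring, with ties broken uniformly at random, the next state is
$$\begin{cases}(Y_i,\ \gamma_1\sigma e^{\tau N_i})&\text{if } g(Y_i)<g(x),\\ (x,\ \gamma_2\sigma)&\text{otherwise.}\end{cases}\tag{1}$$
Rudolph's basic algorithm is the case $\tau=0$, $\gamma_2<1<\gamma_1$. Schwefel's rule is the case $\tau>0$, $\gamma_1=\gamma_2=1$.

Throughout, $f$ is a positive, Lipschitz continuous, nonincreasing function of $|z|$ that has a *tail index* $\alpha\in(0,\infty]$. For $\alpha<\infty$ this means $f(z)\asymp(1+|z|)^{-n-\alpha}$, where $\asymp$ denotes equality up to positive constant factors. For $\alpha=\infty$ it means that all moments are finite. The spherical Cauchy distribution has $\alpha=1$ and the Gaussian has $\alpha=\infty$. With $1/\infty=0$, the decisive condition is
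$$\gamma_2=1\quad\text{and}\quad \kappa:=n\tau^2-\log\gamma_1\ \le\ \frac1{n+\alpha}.\tag{G}$$

Let $p=\mathsf P\{g(Y_1)<g(x)\}$. A generation is successful with probability $P_\lambda=1-(1-p)^\lambda\in[p,\lambda p]$. Let $w(y)$ be the probability that the first offspring is accepted, given $Y_1=y$. It is a nonincreasing function of $g(y)$. It vanishes if $g(y)\ge g(x)$ and is at least $(1-p)^{\lambda-1}\ge1-\lambda p$ otherwise.

Write $N,Z,Y$ for the variables of the accepted offspring and $\varphi$ for the standard normal density. Since $\varphi(u)e^{-n\tau u}=e^{n^2\tau^2/2}\varphi(u+n\tau)$, the density of $(N,Y)$ given success is proportional to
$$\varphi(u+n\tau)\,f\Big(\frac{y-x}{\sigma e^{\tau u}}\Big)\,w(y).\tag{2}$$

A *step* means one generation if $\gamma_2<1$. If $\gamma_2=1$, it means all generations up to and including the next successful one. The parent after $k$ generations is $X_k$, and the state after $j$ steps is $(x_j,\sigma_j)$. A prime marks a value after one step. The letters $c,C$ denote positive constants that may change from line to line but do not depend on the current state.

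### 2.2 Test Problems

Unless stated otherwise, $g$ is continuous and *coercive*, meaning $g(x)\to\infty$ as $|x|\to\infty$. Its minimum value is $g^*$, and *global convergence* is the event $g(X_k)\to g^*$. A *Morse function* is a $C^2$ function whose Hessian is invertible at each critical point.

A local minimizer $x^\circ$ is *nondegenerate* if $g$ is $C^2$ near it and the Hessian at $x^\circ$ is positive definite. Choose a ball around $x^\circ$ on which the Hessian lies between two positive multiples of the identity. Let $U$ be the part of this ball where $g<g(x^\circ)+\eta$, with $\eta>0$ so small that $U$ lies in the concentric ball of half the radius. A step that leaves $U$ then has length at least some $\delta^\circ>0$. If $x^\circ$ is the unique global minimizer, take $\eta$ so small that $U$ is an entire sublevel set. In that case $U$ is said to have *no exit*.

For $x\in U\setminus\{x^\circ\}$ put
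$$A(x)=\{y\in U:g(y)<g(x)\},\qquad r=r(x)=\operatorname{vol}(A(x))^{1/n},\qquad\rho=\sigma/r .$$
The set $A(x)$ is convex and lies between two balls around $x^\circ$ with radii of order $r$. Moreover $r\asymp|x-x^\circ|\asymp|\nabla g(x)|$.

The *reference law* $\mathsf P^\circ$ makes $N$ normal with mean $-n\tau$ and variance 1, and makes $Y$ independent of $N$ and uniform on $A(x)$. Level sets in $U$ are null sets. Hence a successful step under this law has the independent increments
$$\log(\sigma'/\sigma)\sim\mathcal N(-\kappa,\tau^2),\qquad (r'/r)^n\sim\text{uniform on }(0,1).\tag{3}$$

Split $p=p_{\rm in}+p_{\rm out}$ according to whether $Y_1\in U$. Let $\beta=\alpha$ if $\alpha<\infty$. Otherwise $\beta$ may be any fixed positive number.

**Lemma 1** *Let $x\in U\setminus\{x^\circ\}$.*

*(a) One has $p_{\rm in}\asymp\min(1,\rho^{-n})$, and $\mathsf P\{|Y_1-x|\ge\delta\}\le C_\delta\sigma^\beta$ for every $\delta>0$. In particular $p_{\rm out}\le C\sigma^\beta$.*

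*(b) Given a success with $Y\in U$, the pair $(N,Y)$ has density $\psi/\mathsf E^\circ\psi$ with respect to $\mathsf P^\circ$, where*
$$\psi(u,y)=\frac{w(y)}{f(0)}f\Big(\frac{y-x}{\sigma e^{\tau u}}\Big)\in[0,1],\qquad 1-\mathsf E^\circ\psi\le C(\rho^{-1}+p_{\rm out}).$$
*The total variation distance between the two laws is at most $1-\mathsf E^\circ\psi$.*

**Proof:** (a) The density of $Y_1$ is at most $C\sigma^{-n}$, which gives the upper bound on $p_{\rm in}$. By convexity, $A(x)$ contains its own image under the homothety with center $x$ and ratio $\min(1,\rho)$. This image has volume $\min(r,\sigma)^n$ and lies within distance $C\sigma$ of $x$, where the density of $Y_1$ is at least $c\sigma^{-n}$. This gives the lower bound. The tail bound follows from $\mathsf P\{|Z_1|\ge v\}\le Cv^{-\beta}$ and $\mathsf Ee^{\beta\tau N_1}<\infty$.

(b) The density is read off from (2). The Lipschitz property gives $1-\psi\le Ce^{-\tau u}/\rho+\lambda p$, and (a) gives $p_{\rm in}\le C/\rho$. The last assertion holds because $\psi/\mathsf E^\circ\psi\ge\psi$. □

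### 2.3 Criteria for Success and for Failure

Two theorems of Lévy will be used (see Durrett 2019). Let $(\mathcal F_j)$ be a filtration. By the *conditional Borel–Cantelli lemma*, events $E_j\in\mathcal F_j$ occur infinitely often exactly when $\sum_j\mathsf P\{E_{j+1}\mid\mathcal F_j\}=\infty$, up to a null set. By the *zero-one law*, $\mathsf P\{E\mid\mathcal F_j\}\to1_E$ almost surely for $E\in\mathcal F_\infty$.

#### 2.3.1 Criterion for Success

Fix the initial state and $\epsilon>0$. Let $S=\{g\le g(x_0)\}$, a compact set, and let $F_\epsilon$ be the event that $g(X_k)\ge g^*+\epsilon$ for all $k$. Global convergence is almost sure if all the events $F_\epsilon$ are null.

**Lemma 2** *Let $\gamma_2=1$. Almost surely on $F_\epsilon$ one has $\sigma_j\to0$ and, if $\alpha<\infty$, also $|x_{j+1}-x_j|\to0$.*

**Proof:** Put $B=\{g<g^*+\epsilon\}$ and fix $\delta>0$. Consider a state with $x\in S\setminus B$, and let $k$ be the density of $Y_1$. The density of $x'$ is proportional to $kw$, and $w(y)\ge w(\tilde y)$ for $y\in B$, $\tilde y\notin B$. Suppose that a set $E\subset S$ satisfies $k(y)\ge c\,k(\tilde y)$ for all $y\in B$, $\tilde y\in E$. Then integration over $B$ and $E\setminus B$ gives
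$$\mathsf P\{x'\in E\}\le C\,\mathsf P\{x'\in B\}.$$

If $\sigma\ge\delta$, this applies to $E=S$, because $k\asymp\sigma^{-n}$ on $S$. If $\alpha<\infty$, it applies for every $\sigma$ to $E=\{\tilde y\in S:|\tilde y-x|\ge\delta\}$, because then $|y-x|\le C|\tilde y-x|$ and $f$ obeys a two-sided power law.

On $F_\epsilon$ the set $B$ is never hit, so the conditional probabilities of hitting it are almost surely summable. Therefore $\sigma_j\ge\delta$ holds only finitely often. For $\alpha<\infty$, the conditional Borel–Cantelli lemma also shows that only finitely many steps have length at least $\delta$. □

#### 2.3.2 Criterion for Failure

Consider again a nondegenerate local minimizer. For $\theta\in(0,1)$ put
$$s=\beta\theta,\qquad t=n\theta,\qquad Q=\sigma^s\rho^t .$$
By Lemma 1(a), a step from a state in $U\setminus\{x^\circ\}$ produces on average at most $C\max(1,\rho^n)$ offspring. Wald's identity and the inequality $\min(1,v)\le v^\theta$ yield
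$$\mathsf P\{\text{some offspring of the step is at distance}\ge\delta\text{ from its parent}\}\le C_\delta(\sigma^s+Q).\tag{4}$$

**Lemma 3** *Let $W\ge\sigma^s$ be a measurable function of the states with $x\in U\setminus\{x^\circ\}$. Suppose that, for some $\bar\sigma>0$,*
$$\mathsf E[W';\,x'\in U]\le W-c\,(\sigma^s+Q)\tag{5}$$
*whenever $\sigma\le\bar\sigma$. Then the probability of ever leaving $U$ is at most $CW$.*

**Proof:** Let $\bar W=\min(1,W/w_0)$ before the first exit from $U$, and $\bar W=1$ from then on. Take $0<w_0\le\bar\sigma^s$. If $W<w_0$, then (5) and (4) with $\delta=\delta^\circ$ give
$$\mathsf E\bar W'\le\bar W-(c/w_0-C)(\sigma^s+Q).$$
For small $w_0$, the process $\bar W$ is therefore a supermartingale. The exit probability is at most its initial value. □

## 3 Analysis

### 3.1 Condition (G) Violated

If $\gamma_2=1$ and $\alpha=\infty$, then $\kappa>0$, and $\beta$ is chosen so large that $(n+\beta)\kappa>1$. Thus in all cases either $\gamma_2<1$ or $(n+\beta)\kappa>1$.

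**Lemma 4** *If (G) is violated, there are $\theta\in(0,1)$, $\bar\sigma>0$ and a function $W$ with $r^s+Q\le W\le C(r^s+Q)$ that satisfies (5) for $\sigma\le\bar\sigma$. If $U$ has no exit, (5) holds for all $\sigma$.*

Note that $\sigma^s\le\max(r^s,Q)$, so $W\ge\sigma^s$.

**Proof:** *General bounds.* For every fixed real $b$,
$$\mathsf E\big[e^{bN_1}(r/r(Y_1))^t;\ Y_1\in A(x)\big]\le C\min(1,\rho^{-n}).\tag{6}$$
Indeed, $\int_{A(x)}(r/r(y))^t\,dy=r^n/(1-\theta)$, and the density of $Y_1$ given $N_1$ is at most $C(\sigma e^{\tau N_1})^{-n}$. This yields the bound $C\rho^{-n}$.

For the bound $C$, note that $r/r(y)\le C$ where $|y-x^\circ|\ge|x-x^\circ|/2$. Elsewhere $|y-x|\ge cr$. Radial monotonicity implies $f(z)\le C|z|^{-n}$, so the conditional density there is at most $Cr^{-n}$. This proves (6). Together with Lemma 1(a) it gives
$$\mathsf E[\sigma'^s;\,x'\in U]\le C\sigma^s,\qquad\mathsf E[Q';\,x'\in U]\le CQ.\tag{7}$$

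*Large $\rho$.* If $\gamma_2<1$, then (6) gives $\mathsf E[Q';x'\in U]\le(\gamma_2^{s+t}+C\rho^{-n})Q$. If $\gamma_2=1$, then Lemma 1(b) and (3) give $\mathsf E[Q';x'\in U]\le Q\,\Lambda(\theta)/\mathsf E^\circ\psi$, where
$$\Lambda(\theta)=\frac{\exp\big(-(n+\beta)\kappa\theta+(n+\beta)^2\tau^2\theta^2/2\big)}{1-\theta}.$$
Here $\Lambda(0)=1$, and the derivative at 0 is $1-(n+\beta)\kappa<0$. In both cases, every sufficiently small $\theta$ therefore satisfies
$$\mathsf E[Q';\,x'\in U]\le(1-c)Q\tag{8}$$
once $\rho$ is large and $p_{\rm out}$ is small. The latter holds if $\sigma\le\bar\sigma$ with $\bar\sigma$ small, or if $U$ has no exit.

*Small $\rho$.* Let $\Gamma(s)=\mathsf E(\sigma'/\sigma)^s$ for one step on a nonconstant linear function. Since $\gamma_2<1$ or $\tau>0$, the ratio $\sigma'/\sigma$ is not identically 1. Hence $\Gamma$ is strictly convex, and a small $\theta$ can be fixed with $\Gamma(s)\ne1$.

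Take any sequence of states with $\rho\to0$. Then $\sigma\to0$. After rotations, the gradient at $x$ has a fixed direction $\mathbf e$, and locally uniformly in $v$
$$\frac{g(x+\sigma v)-g(x)}{\sigma|\nabla g(x)|}=\langle\mathbf e,v\rangle+O(\rho|v|^2).$$
For almost every fixed draw of the mutations, all comparisons eventually agree with those on the linear function, and $U$ is not left. By dominated convergence,
$$\mathsf E[\sigma'^s;\,x'\in U]/\sigma^s\to\Gamma(s)\quad\text{uniformly as }\rho\to0.\tag{9}$$

*The function $W$.* Let $\iota$ be the sign of $\Gamma(s)-1$ and put
$$W=Kr^s+2Q-\iota\sigma^s,\qquad K\ge2 .$$
This satisfies the asserted two-sided bound. Regard each term as zero after an exit from $U$. Then $Kr^s$ never increases.

Recall that $Q/\sigma^s=\rho^t$. Choose $M$ so large that the expected change of $2Q-\iota\sigma^s$ is at most $-c(\sigma^s+Q)$ both for $\rho\ge M$ and for $\rho\le1/M$. The first is possible by (7) and (8), the second by (7) and (9).

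For $1/M\le\rho\le M$ one has $\sigma^s\asymp Q\asymp r^s$, and by (7) the expected change of $2Q-\iota\sigma^s$ is at most $Cr^s$. With probability at least $c$, the first offspring falls in $\{y\in U:r(y)\le r/2\}$. Then either $r'\le r/2$ or $U$ is left. So the expected change of $Kr^s$ is at most $-cKr^s$, and a large $K$ gives (5). □

By Lemmas 3 and 4, a run with $\sigma<r$ and $r$ sufficiently small stays in $U$ forever with probability at least $1/2$. Such a state is reached with positive probability from any initial state with $g(x_0)>g(x^\circ)$. For $\tau>0$, the state after a successful generation has a positive density on $\{g<g(x_0)\}\times(0,\infty)$. For $\tau=0$ one has $\kappa\le0$ and hence $\gamma_2<1$. It then suffices to jump close to $x^\circ$ and to fail sufficiently many times in a row.

### 3.2 Condition (G) Satisfied

Now $\gamma_2=1$. It may be assumed that $g(x_0)>g^*$.

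Suppose first that $\kappa\le0$. By (2), the density of $N$ divided by $\varphi(u+n\tau)$ is nondecreasing in $u$. So in every state, $N$ stochastically dominates $\mathcal N(-n\tau,1)$. By the quantile transformation, $\log(\sigma_j/\sigma_0)$ is bounded below by a random walk with independent $\mathcal N(-\kappa,\tau^2)$ increments. Almost surely this walk does not tend to $-\infty$. Lemma 2 gives $\mathsf P(F_\epsilon)=0$ for every continuous coercive $g$.

For the rest of this subsection let $0<\kappa\le1/(n+\alpha)$, so that $\tau>0$ and $\alpha<\infty$. The next lemma shows that the waiting times near a local minimizer grow fast enough to compensate for the decay of the step size.

**Lemma 5** *Let $x^\circ$ be a nondegenerate local minimizer with $g(x^\circ)>g^*$, and let $c_0>0$. There are $c,\bar\sigma>0$ such that from every state with $x\in U\setminus\{x^\circ\}$, $\rho\ge c_0$ and $\sigma\le\bar\sigma$, the run leaves $U$ with probability at least $c$.*

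**Proof:** Let $q(x,\sigma)$ be the probability of leaving $U$ in one step. The open set $\{g<g(x^\circ)\}$ is nonempty and disjoint from $U$. For $\sigma\le1$ an offspring hits it with probability at least $c\sigma^\alpha$, and this forces an exit. A generation has a success inside $U$ with probability at most $C\rho^{-n}$. Therefore
$$q(x,\sigma)\ge c\min(1,\sigma^\alpha\rho^n)\qquad(\sigma\le1).\tag{10}$$

Define the *confined chain* by conditioning each single step on staying in $U$. The probability that the true run never leaves $U$ equals the expectation of $\prod_j(1-q(x_j,\sigma_j))$ along the confined chain. It thus suffices to show that $\sum_jq(x_j,\sigma_j)=\infty$ along this chain with probability at least $c$.

Let $(\hat\sigma_j,\hat\rho_j)$ start at $(\sigma,\rho)$ and evolve with independent increments of law (3). Then $\log\hat\sigma_j$, $\log\hat\rho_j$ and $\log(\hat\sigma_j^\alpha\hat\rho_j^n)$ are random walks. Their increments have finite positive variances and the respective means
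$$-\kappa<0,\qquad\frac1n-\kappa>0,\qquad1-(n+\alpha)\kappa\ge0 .$$
Almost surely, $\hat\sigma_j$ and $1/\hat\rho_j$ decay exponentially, and $\limsup_j\hat\sigma_j^\alpha\hat\rho_j^n=\infty$. The last statement includes the case of mean zero, where the walk oscillates. By (10), it suffices to make the confined chain agree with $(\hat\sigma_j,\hat\rho_j)$ forever with probability at least $c$.

Couple the two processes maximally at each step. By Lemma 1, while they agree, they separate at step $j$ with conditional probability at most $e_j=C(1/\hat\rho_j+\hat\sigma_j^\alpha)$. One has
$$\sum_je_j=T_1/\rho+\sigma^\alpha T_2,$$
where $T_1,T_2$ are finite random variables whose laws do not depend on the state. Choose $\rho_*,\sigma_*$ such that this sum exceeds $1/4$ with probability at most $1/4$ whenever $\rho\ge\rho_*$ and $\sigma\le\sigma_*$. The probability of separating at a step $j$ with $e_0+\dots+e_j\le1/4$ is at most
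$$\mathsf E\sum_je_j1_{\{e_0+\dots+e_j\le1/4\}}\le\tfrac14 .$$
From such states the processes therefore agree forever with probability at least $1/2$.

Finally, assume only that $\rho\ge c_0$ and that $\sigma$ is small. Since $A(x)$ lies in a half-space through $x$, one has $p\le1/2+p_{\rm out}\le3/4$. Hence $\psi\ge c$ for $|u|\le1$. By Lemma 1(b), one confined step has $|N|\le1$ and $r'/r\le c_0e^{-\tau}/\rho_*$ with probability at least $c$. Then $\rho'\ge\rho_*$, and $\sigma'\le\sigma_*$ if $\bar\sigma$ is small. □

It remains to exclude that the step size collapses before a critical point is approached. This needs an argument, because for $\lambda=\gamma_1=1$ the logarithm of the step size has no drift on a linear function.

**Lemma 6** *Let $g$ be a coercive Morse function. There is a constant $c>0$ such that, almost surely, $\sigma_j\ge c|\nabla g(x_j)|$ for infinitely many $j$.*

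**Proof:** For $j\ge1$ the point $x_j$ has a density, so it is almost surely not critical. Let $L\ge\max_S|\nabla g|$ be a Lipschitz constant of $\nabla g$ on a ball containing the 1-neighborhood of $S$. For noncritical $x\in S$ put $\nu=L\sigma/|\nabla g(x)|$.

For a unit vector $v$ let $b(v)=|\langle\nabla g(x),v\rangle|/L\le1$. The function $g$ is strictly monotone on the segment from $x$ to $x+b(v)v$. Call an offspring *long* if it lies beyond this segment, where $v$ is its direction from $x$.

Fix $\omega$ with $0<2\omega<\min(1,\alpha)$. The length and direction of $Z_1$ are independent. The length has a finite moment of order $2\omega$, and so has the reciprocal of the modulus of any coordinate of the direction. Markov's inequality gives
$$\mathsf P\{Y_1\text{ is long}\}\le C\nu^{2\omega}.$$
From now on let $\nu$ be small. Then $p\ge1/4$, so the law of $(N,Z)$ is at most $4\lambda$ times that of $(N_1,Z_1)$.

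Let $\tilde Y$ be $Y_1$, pulled back to the end of its segment if it is long. For fixed $Z_1$, the value $w(\tilde Y)$ is nondecreasing in $N_1$; in uphill directions it is zero. Thus $\mathsf E[N_1w(\tilde Y)]\ge0$, and the Cauchy–Schwarz inequality yields
$$\mathsf EN=\frac{\lambda}{P_\lambda}\mathsf E[N_1w(Y_1)]\ge-C\nu^\omega.\tag{11}$$

Since $\gamma_1\ge1$ and $|\nabla g(x')|\le|\nabla g(x)|(1+\nu e^{\tau N}|Z|)$,
$$\log\nu'-\log\nu\ \ge\ \Delta:=\tau N-\log(1+\nu e^{\tau N}|Z|).$$
From (11) and $\log(1+v)\le v^\omega/\omega$ one obtains $\mathsf E\Delta\ge-C\nu^\omega$. Also $\mathsf Ee^{\omega\Delta}\le C$.

Furthermore $\mathsf P\{\Delta\ge1\}\ge c$. For this it suffices that $2\le\tau N_1\le3$, that $|Z_1|\le1$, that only $Z_1$ points downhill, and that no offspring is long. Since $e^v-1-v$ is nonnegative, and increasing for $v>0$, it follows that $\mathsf Ee^{\omega\Delta/2}\ge1+c$ for small $\nu$.

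Put $H(D)=-D-e^{\omega D/2}$ for $D\le0$ and $H(D)=-1$ for $D>0$. This function is nonincreasing, and $H(D)\le-D-e^{\omega D/2}+Ce^{\omega D}$ for all real $D$. Consequently
$$\mathsf EH(\log\nu')-H(\log\nu)\le C\nu^\omega-c\nu^{\omega/2}\le0$$
for $\nu\le\nu_0$, with a suitable $\nu_0\in(0,1)$.

Start at any time $j\ge1$ and stop when $\nu>\nu_0$. Conditionally on the starting state, $H(\log\nu_j)$ is then a supermartingale that is bounded below, so it converges. If the process is never stopped, $\log\nu_j$ has a finite limit. But on that event the conditional Borel–Cantelli lemma gives infinitely many increments of size at least 1. So the process is stopped almost surely. □

Now let $g$ be a coercive Morse function. It has finitely many critical points in $S$, and on $S$ the distance to the nearest of them is at most $C|\nabla g|$. By Lemmas 2 and 6, almost surely on $F_\epsilon$ there is a critical point $x^\circ$ such that
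$$\sigma_j\to0,\qquad|x_{j+1}-x_j|\to0,\qquad|x_j-x^\circ|\le C_0\sigma_j\ \text{ infinitely often},\tag{12}$$
with a deterministic $C_0$. In particular $g(x_j)$ decreases to $g(x^\circ)>g^*$. It is enough to show that (12) has probability zero for each such $x^\circ$.

If the Hessian at $x^\circ$ has a negative eigenvalue with unit eigenvector $v$, then for small $\sigma$ one has $g<g(x^\circ)$ on the ball with center $x^\circ+\sigma v$ and radius $c\sigma$. At each late time with $|x_j-x^\circ|\le C_0\sigma_j$, the first offspring hits this ball with probability at least $c$. By the conditional Borel–Cantelli lemma, $g(x_j)$ eventually falls below $g(x^\circ)$, which contradicts (12).

Otherwise $x^\circ$ is a nondegenerate local minimizer. Let $E_i$ be the event that no step after time $i$ has length at least $\delta^\circ$. On (12) some $E_i$ occurs, so $\mathsf P\{E_i\mid\mathcal F_j\}\to1$ by the zero-one law. But Lemma 5 gives $\mathsf P\{E_i\mid\mathcal F_j\}\le1-c$ for infinitely many $j$, again a contradiction.

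Hence $\mathsf P(F_\epsilon)=0$. Together with Section 3.1 this proves the main result.

**Theorem 1** *Consider algorithm (1) with a mutation density as in Section 2.1, for any $n\ge1$ and $\lambda\ge1$.*

*(a) If (G) holds, then $g(X_k)\to g^*$ almost surely for every coercive Morse function and every initial state. If $\gamma_2=1$ and $\kappa\le0$, this holds for every continuous coercive function.*

*(b) Suppose that (G) is violated. Let $g$ be any continuous coercive function with a nondegenerate local minimizer $x^\circ$. From every initial state with $g(x_0)>g(x^\circ)$, with positive probability $g(X_k)\ge g(x^\circ)$ for all $k$.*

*In particular, Schwefel's rule converges globally with probability 1 on all coercive Morse functions, from all initial states, if and only if $\alpha<\infty$ and $n(n+\alpha)\tau^2\le1$.* □

## 4 Extensions of the Scenario

### 4.1 Periodic Updates of the Step Size

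Rudolph's theorem also covers the original form of the $1/5$-success rule. Here $\tau=0$, and $\sigma$ is kept fixed for $m$ generations. It is then multiplied by a positive factor determined by the number of successes. This factor is some $\gamma<1$ if there was no success.

Theorem 1(b) remains valid for this rule. Take a period of $m$ generations as one step. Inequality (4) follows from a union bound. Applying (6) once per generation gives (7). Decomposing according to the first success of the period gives
$$\mathsf E[Q';\,x'\in U]\le(\gamma^{s+t}+C\rho^{-n})Q,$$
and hence (8). The proof of (9) now involves $m\lambda$ mutations instead of $\lambda$. The function $\Gamma$ is still strictly convex because the factor $\gamma$ occurs with positive probability. The rest of Section 3.1 is unchanged.

### 4.2 Failure with Probability One

Suppose that (G) is violated, or that the rule of Section 4.1 is used. Fix an arbitrary distribution of the initial state. Call a continuous coercive function *admissible* if it has a unique global minimizer $z$, this minimizer is nondegenerate, and $\mathsf P\{X_0=z\}=0$. The *evaluated points* of a run are $X_0$ and all offspring.

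**Lemma 7** *Let $g$ be admissible and $\epsilon>0$. Every neighborhood of $z$ contains a closed ball of positive radius that contains an evaluated point with probability at most $\epsilon$, and whose center is not an atom of $X_0$.*

**Proof:** Take $U$ around $z$ with no exit. If the run enters $U$, it almost surely does so at a point other than $z$. Summing (5) from that time on shows that $\sum_j(\sigma_j^s+Q_j)<\infty$ almost surely. By (4) and the conditional Borel–Cantelli lemma, the distances between offspring and their parents then tend to zero.

Let $g_\infty=\lim g(X_k)$. Choose $y\ne z$ in the interior of the given neighborhood, not an atom of $X_0$, and so close to $z$ that
$$\mathsf P\{g^*<g_\infty\le g(y)\}\le\epsilon/2 .$$
If $g_\infty>g(y)$, all evaluated points have values at least $g_\infty$ and so stay away from $y$. If $g_\infty=g^*$, then $X_k\to z$, so the evaluated points almost surely converge to $z$, and none of them equals $y$. Hence $y$ lies in the closure of the set of evaluated points with probability at most $\epsilon/2$. A sufficiently small ball around $y$ has the required property. □

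**Theorem 2** *Suppose that (G) is violated, or that the rule of Section 4.1 is used. For every initial distribution there is a continuous coercive function on $\mathbb R^n$ on which the probability of global convergence is zero.*

**Proof:** Start with an admissible $g_0(x)=|x-z_0|^2$ and a ball $B_0$ around $z_0$. Suppose that $g_i\le g_0$ is admissible and that its minimizer $z_i$ is the center of $B_i$. Lemma 7 gives a ball $B_{i+1}\subset B_i$, with center $z_{i+1}$, on which $g_i<g_i(z_i)+2^{-i}$. The run on $g_i$ evaluates a point of this ball with probability at most $2^{-i}$. Put
$$g_{i+1}(x)=\min\{g_i(x),\ g_i(z_i)-2^{-i}+a_i|x-z_{i+1}|^2\},$$
with $a_i$ so large that $g_{i+1}=g_i$ outside $B_{i+1}$. Then $g_{i+1}$ is admissible and $0\le g_i-g_{i+1}\le2^{1-i}$.

The uniform limit $g$ is continuous and coercive. Outside $B_{i+1}$ it equals $g_i$ and is at least $g^*+2^{-i}$. The runs on $g$ and $g_i$ coincide until a point of $B_{i+1}$ is evaluated. So the probability of global convergence on $g$ is at most $2^{-i}$ for every $i$. □

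### 4.3 A Nonsmooth Convex Function

Theorem 1(a) does not extend to all continuous functions when $\kappa>0$. The example is a sharp ridge. Difficulties of self-adaptation on such ridges are known from experiments and mean value analyses (Beyer and Meyer-Nieberg 2006; Lunacek and Whitley 2006).

**Theorem 3** *Let $n\ge2$, $\gamma_1=\gamma_2=1$ and $\tau>0$, with any $\lambda$ and any mutation density as in Section 2.1. For sufficiently large $a$, consider the coercive convex function*
$$g(x)=\max\{x^{(1)}+a|x^{(2)}|,\ |x|-3\},$$
*where $x^{(1)},x^{(2)}$ are the first two coordinates. From every initial state with $g(x_0)>0$, the probability of global convergence is less than 1.*

**Proof:** First run the algorithm on the ridge $x^{(1)}+a|x^{(2)}|$ itself. Until the last paragraph, constants do not depend on $a\ge1$. Put $d=|x^{(2)}|>0$ and $h=2d/\sigma$. By symmetry assume $x^{(2)}=d$.

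*One step.* Let $(\zeta_1,\zeta_2)$ be the first two coordinates of a mutation vector and $R$ their Euclidean norm. Before selection, this pair has a positive, radially nonincreasing density. Both this density and that of $\zeta_2$ are bounded, since $f(z)\le C\min(1,|z|^{-n})$. The first offspring is an improvement exactly on the event
$$E_v=\{\zeta_1/a-v<\zeta_2<-\zeta_1/a\}\quad\text{with } v=he^{-\tau N_1}.$$
Write $\mu(v)=\mathsf P(E_v)$. For $0\le v_1\le v_2\le e^{2\tau}$, $v\ge0$ and fixed $0\le s<\min(1,\alpha)$,
$$\mu(0)\ge c/a,\qquad\mu(v_2)-\mu(v_1)\ge c(v_2-v_1),\qquad\mathsf E[R^s;E_v]\le C(1/a+v).$$
The first bound comes from the angle of the wedge $E_0$. The second follows by restricting to $-1<\zeta_1<0$. For the third, $E_v$ implies $|\zeta_2|/R\le1/a+v/R$. Given $R$, this has probability at most $1/a+v/R$, and both $\mathsf ER^s$ and $\mathsf ER^{s-1}$ are finite.

It follows that $p\asymp\min(1,1/a+h)$. It also follows that, for each fixed real $u$, the accepted offspring satisfies $\mathsf E[e^{uN}R^s]\le C$. Since $d'\le d+\sigma'R/a$, for $s>0$ one gets
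$$\mathsf E(d'^s-d^s)^+\le Ca^{-s}\sigma^s.\tag{13}$$

For $h\le1$, pairing $N_1$ with $-N_1$ gives $\mathsf E[N_1\mu(he^{-\tau N_1})]\le-ch$. On improving points $w$ differs from 1 by at most $\lambda p$, and $\mathsf E[|N_1|\mu(he^{-\tau N_1})]\le Cp$. Therefore
$$\mathsf EN\le-c\,\frac{ah}{1+ah}+C(1/a+h)\qquad(h\le1).\tag{14}$$

Next, $h'=|he^{-\tau N}+2\zeta_2|$. The event $h'<\delta/a$ thus confines $\zeta_2$ to an interval of length $\delta/a$. Since $p\ge c/a$, a number $\delta\in(0,1)$ can be fixed such that
$$\mathsf E[(\sigma'/\sigma)^s;\ h'<\delta/a]\le\tfrac12\qquad(0\le s\le1).\tag{15}$$
By (14) there are $b>0$ and $h_0\in(0,1)$ such that, for all large $a$, one has $\tau\mathsf EN\le b$ if $h\le h_0$, and $\tau\mathsf EN\le-4b$ if $\delta/a\le h\le h_0$.

*Drift.* Put
$$V=Kd^s+\sigma^s\chi(h),\qquad\chi(h)=\begin{cases}1+5bs,&h<\delta/a,\\1,&\delta/a\le h\le1,\\-1,&h>1.\end{cases}$$
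For $K\ge2$ this is nonnegative. By (15) and Taylor's formula, with $C$ independent of $s\le1$,
$$\mathsf E[\sigma'^s\chi(h')]/\sigma^s\le1+s\tau\mathsf EN+Cs^2+\tfrac52bs .$$
Fix $s\in(0,\min(1,\alpha))$ with $Cs\le b/2$. For $h\le h_0$, the expected change of $\sigma^s\chi(h)$ is then at most $-bs\,\sigma^s$.

As $h\to\infty$, with probability tending to 1 uniformly in $a$, all offspring of the step stay on the parent's side of the ridge and $h'>1$. The function is linear on that side. Since the second moments of $(\sigma'/\sigma)^s$ are bounded, $\mathsf E[\sigma'^s\chi(h')]/\sigma^s\to-\Gamma(s)$, with $\Gamma$ defined as in Lemma 4. On a linear function, the monotonicity argument for (11) gives $\mathsf EN\ge0$. Hence $\Gamma(s)>1$ by Jensen's inequality. So there is an $h_1$ such that the expected change of $\sigma^s\chi(h)$ is at most $-c\sigma^s$ for $h\ge h_1$.

For $h_0\le h\le h_1$ this change is at most $C\sigma^s$. With probability at least $c$, the first offspring has $\zeta_1<0$ and lies within $d/2$ of the ridge, while all other offspring fail. Here convexity ensures $p\le1/2$. On this event $d'\le d/2$. With (13) this gives $\mathsf Ed'^s-d^s\le(-c+Ca^{-s})\sigma^s$.

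Now choose $K$ large and then $a$ large. Using (13) in the two outer ranges of $h$, one obtains $\mathsf EV'\le V-c\sigma^s$ in every state.

*Conclusion.* Summation gives $\mathsf E\sum_j\sigma_j^s\le CV_0$. A step lasts on average at most $Ca$ generations, and $\mathsf E(e^{\tau N_1}|Z_1|)^s<\infty$. So the sum of the $s$-th powers of all mutation lengths has expectation at most $C_aV_0$. Since $s<1$, this sum bounds the $s$-th power of the total length of all mutations. If $|x_0|$ and $\sigma_0$ are small, all evaluated points therefore lie in the unit ball with probability at least $1/2$. There $g$ coincides with the ridge function and is at least $-1$, whereas $g(-3/2,0,\dots,0)=-3/2$. Since $g(0)=0$, the first success leads to such a state with positive probability whenever $g(x_0)>0$. □

## 5 Discussion

The threshold has a simple meaning. When the step size is large compared with the distance to a local minimizer, each success reduces the logarithm of the step size by about $\kappa$ on average, and the logarithm of the remaining volume by about 1. The waiting time for the next local success is of order $(\sigma/r)^n$, and each trial escapes with probability of order $\sigma^\alpha$. The logarithm of the product of these two quantities has drift $1-(n+\alpha)\kappa$, whose sign decides the outcome.

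Under the $1/5$-success rule, no power-law tail restores global convergence. Under Schwefel's rule, on Morse functions, every power-law tail does so if the learning rate is small enough. For a fixed tail index the admissible rates are of order $1/n$. The customary choices $\tau=1/\sqrt n$ and, for $n\ge2$, $\tau=1/\sqrt{2n}$ violate (G) for every tail index.

Theorem 1(a) gives no bound on the time needed to escape, so it does not show that small learning rates are efficient. Strategies with several parents, comma selection or coordinatewise Cauchy mutations are not covered. It also remains open whether Schwefel's rule under (G) converges globally on every continuous coercive function of one variable.
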